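\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\def\a{\alpha}
\def\d{\partial}
\def\dn{\partial_{\nu_L}}
\def\de{\delta}
\def\e{\varepsilon}
\def\l{\lambda}
\def\v{\varphi_n}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\G{\Gamma}
\def\L{\mathscr{L}}
\def\N{\mathbb{N}}
\def\Nc{\mathcal{N}}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Rc{\mathcal{R}}
\def\Z{\mathcal{Z}}
\def\<{\langle}
\def\>{\rangle}
\allowdisplaybreaks

\begin{document}

\title[Finitely many boundary pulses]
{Approximate controllability for fractional diffusion equations
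by finitely many boundary pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many boundary pulses are needed to control approximately a
time-fractional diffusion equation of order $0<\a<1$ with smooth coefficients
in dimension $d\ge2$. A pulse is a Dirichlet datum $\rho(t)g(x)$, where
$\rho\ge0$ is prescribed and $g$ is free. The pulses act one after another and
stop before the final time. Let the boundary be of H\"older class $C^s$ with
non-integer $s>2$. First we prove that $m$ pulses never suffice if $s$ exceeds
an explicit number $s_m$, which equals $2m-1/2$ for irrational $\a$. Next we
prove that this bound is sharp: if $s\le s_m$ and the controlled part of the
boundary is almost nowhere better than $C^s$, then any $m$ pulses suffice.
Thus two pulses are enough on such a boundary when $s\le7/2$, while no finite
number is enough on a $C^\infty$ boundary. The same threshold governs unique
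continuation for the dual system from its boundary flux at $m$ instants.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Let $d\ge2$, $0<\a<1$ and $T>0$, and let $\O\subset\R^d$ be a bounded domain
with boundary $\G$. We are concerned with the control system
\begin{equation}\label{eq:ori}
\begin{cases}
 \d_t^\a u+\L u=0 &\mbox{in}\quad\O\times(0,T),\\
 u=g &\mbox{on}\quad\G\times(0,T),\\
 u(\cdot,0)=u_0 &\mbox{in}\quad\O.
\end{cases}
\end{equation}
Here $\L$ is a symmetric elliptic operator of second order, the control $g$
vanishes outside a nonempty open set $\G_0\subset\G$, and
\[
 \d_t^\a h(t)=\frac1{\G(1-\a)}\int_0^t(t-\tau)^{-\a}h'(\tau)\,d\tau
\]
is the Caputo derivative. Such equations describe anomalous diffusion
\cite{mk}. Their basic theory is given in Sakamoto and Yamamoto \cite{sk}.

Fujishiro \cite{fu} proved that, if $\G$ is of class $C^2$, the states
$u(\cdot,T)$ produced by $g\in C_0^\infty(\G_0\times(0,T))$ are dense in
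$L^2(\O)$. A finite dimensional projection of the target can moreover be
matched exactly. The controls in \cite{fu} may depend on time in an arbitrary
way. The purpose of this article is to find how much of this freedom is
needed. We fix nonnegative profiles $\rho_1,\dots,\rho_m$ on consecutive time
intervals ending before $T$, and allow only the controls
\begin{equation}\label{eq:pulse}
 g(x,t)=\rho_1(t)g_1(x)+\dots+\rho_m(t)g_m(x),\qquad g_j\in L^2(\G_0).
\end{equation}
Piecewise constant controls with prescribed switching times are an example.

In \eqref{eq:pulse} we choose $m$ functions of $d-1$ variables in order to
approximate a function of $d$ variables, so one expects failure. For smooth
coefficients, we confirm this when $\G$ is of class $C^\infty$. For a boundary
of finite smoothness the expectation can be wrong. We prove a lower bound for
$m$ in terms of the H\"older exponent $s>2$, $s\notin\N$, of $\G$. The bound
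is attained whenever $\G_0$ is almost nowhere better than $C^s$. For
irrational $\a$, the least number of pulses is then $\lceil s/2+1/4\rceil$.
In particular, there are domains covered by \cite{fu} in which two pulses on
an arbitrarily small piece of the boundary suffice.

Let us mention related works. Approximate controllability by interior controls
is due to Fujishiro and Yamamoto \cite{fy}. For obstructions to null
controllability, see L\"u and Zuazua \cite{lz} and Chorfi, Et-tahri and Maniar
\cite{cem}. Control or observation at finitely many instants on open subsets
of $\O$ is studied by Phung, Wang and Xu \cite{pwx} for the heat equation, and
by Ma, Wang and Zhang \cite{mwz} for heat equations with memory. In those
problems the data depend on $d$ variables. As for fractional equations with
reduced boundary data, Janno and Kian \cite{jk} and Yamamoto \cite{ya} recover
a source from data on a late time interval. Cheng, Jin, Kian and Li
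\cite{cjkl} recover a source in a disk from the flux at two points on a
discrete set of times approaching the final time. We know of no earlier result
which decides whether a fixed finite number of boundary pulses, or of
snapshots of the flux, is sufficient for \eqref{eq:ori}.

Our proof has two parts. The first shows that, on a rough boundary, the
vanishing of the flux of a function $v$ in the domain of a high power of $\L$
forces the vanishing of the flux of $\L v$. This is a regularity theorem for a
free boundary, in the spirit of Kinderlehrer, Nirenberg and Spruck \cite{kns}.
We prove it directly and with the optimal exponent. The principle that a
singular boundary prevents invisibility is known in scattering theory; see
Bl{\aa}sten, P\"aiv\"arinta and Sylvester \cite{bps}, Cakoni and Vogelius
\cite{cv}, and Salo and Shahgholian \cite{ss}. The second part uses this
implication to generate infinitely many relations from two. It resembles the
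study of cyclic vectors of the backward shift by Douglas, Shapiro and Shields
\cite{dss}. The special role of the integers $k$ with $\a k\in\N$ appears
already in \cite{jk}.

\bigskip
The paper has six more sections and an appendix. Section \ref{sec:main}
contains the statements. In Section \ref{sec:rep} we express the final state
through certain functions of the elliptic operator. Sections \ref{sec:rough}
and \ref{sec:smooth} treat the flux on boundaries below and above the critical
smoothness. We apply them to the dual system in Section \ref{sec:dual} and
deduce the theorems in Section \ref{sec:proof}. The appendix contains a lemma
on elliptic regularity.

\section{Main results}\label{sec:main}

Throughout the paper, $d\ge2$, $0<\a<1$, and $\G$ is of class
$C^s=C^{[s],s-[s]}$ with $s>2$, $s\notin\N$. We assume that
\[
 \L u=-\sum_{i,j=1}^d\d_i(a_{ij}\d_ju)+cu,
\]
where $a_{ij},c\in C^\infty(\R^d)$ are real, $(a_{ij})$ is symmetric and
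uniformly positive definite, and $c\ge0$. The products in $L^2(\O)$ and
$L^2(\G)$ are written $(\cdot,\cdot)$ and $\<\cdot,\cdot\>$. Functions on
$\G_0$ are extended by zero to $\G$.

Let $L$ be $\L$ with the domain $\D(L)=H^2(\O)\cap H_0^1(\O)$. It has
eigenvalues $0<\l_1\le\l_2\le\cdots$ and an orthonormal basis of
eigenfunctions $\v$, and we put $f(L)w=\sum_nf(\l_n)(w,\v)\v$. The conormal
derivative $\dn w=\sum a_{ij}\nu_j\d_iw$ is bounded from $\D(L)$ to $L^2(\G)$.
With the Mittag-Leffler function
$E_{\a,\beta}(z)=\sum_{k\ge0}z^k/\G(\a k+\beta)$, we set
\[
 \E(\tau,z):=\tau^{\a-1}E_{\a,\a}(-z\tau^\a).
\]
For $u_0\in L^2(\O)$ and $g\in L^\infty(0,T;L^2(\G))$, the solution of
\eqref{eq:ori} is understood as in \cite[Section 4]{fu}. It belongs to
$C([0,T];L^2(\O))$, and
\begin{equation}\label{eq:sol}
 u(\cdot,T)=E_{\a,1}(-T^\a L)u_0
 -\sum_{n=1}^\infty\Big(\int_0^T\<g(\cdot,t),\dn\v\>\E(T-t,\l_n)\,dt\Big)\v.
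\end{equation}

We fix $m\ge1$ and $0\le t_0<t_1<\dots<t_m<T$, and assume that
\begin{equation}\label{eq:rho}
 \rho_j\in L^\infty(0,T)\setminus\{0\},\qquad\rho_j\ge0,\qquad
 \rho_j=0\ \mbox{ outside }(t_{j-1},t_j).
\end{equation}
Let $\Rc$ be the space of the states $u(\cdot,T)$ obtained from $u_0=0$ by the
controls \eqref{eq:pulse}. Let $1=k_1<k_2<\cdots$ be the positive integers $k$
with $\a k\notin\N$, and put $k_0=0$. The critical smoothness is
\begin{equation}\label{eq:sm}
 s_m:=2k_{m-1}+\frac32.
\end{equation}
We always have $s_1=3/2$ and $s_2=7/2$. If $\a$ is irrational, then
$s_m=2m-1/2$. If $\a=1/2$, then $s_m=4m-9/2$ for $m\ge2$.

Our first result is the lower bound.

\begin{thm}\label{thm:low}
Assume \eqref{eq:rho} and $s>s_m$. Then the closure of $\Rc$ has infinite
codimension in $L^2(\O)$, even if $\G_0=\G$. In particular, one pulse is never
sufficient, and no finite number of pulses is sufficient if $\G$ is of class
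$C^\infty$.
\end{thm}

For the converse we have to exclude boundaries which are smoother than stated.

\begin{df}\label{df:exact}
We call $\G_0$ {\it exactly of class $C^s$} if almost every point of $\G_0$ is
the origin of Cartesian coordinates $(x',x_d)$ in which $\O$ is locally
$\{x_d>\gamma(x')\}$, with $\gamma\in C^s$ and
\begin{equation}\label{eq:exact}
 \limsup_{x'\to0}\frac{|\gamma(x')-q(x')|}{|x'|^s}>0.
\end{equation}
Here $q$ is the Taylor polynomial of $\gamma$ of degree $[s]$ at $0$.
\end{df}

\begin{thm}\label{thm:ac}
Assume \eqref{eq:rho}. Let $2<s\le s_m$ and let $\G_0$ be exactly of class
$C^s$. Then $\Rc$ is dense in $L^2(\O)$. More precisely, let
$u_0,u_1\in L^2(\O)$ and $\e>0$, and let $\pi_E$ be the orthogonal projection
onto a finite dimensional subspace $E$ of $L^2(\O)$. Then there is a control
of the form \eqref{eq:pulse} such that
\[
 \|u(\cdot,T)-u_1\|_{L^2(\O)}\le\e,\qquad\pi_Eu(\cdot,T)=\pi_Eu_1.
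\]
The functions $g_j$ can be chosen in any dense subspace of $L^2(\G_0)$.
\end{thm}

By choosing smooth $\rho_j$ and $g_j$ with compact supports, we stay within
the class of controls used in \cite[Theorem 2.1]{fu}. The next example shows
that Theorem \ref{thm:low} is sharp for every $\a$, $d$ and $m\ge2$.

\begin{exa}
The Weierstrass function $W(x)=\sum_{k\ge0}2^{-ks}\cos(2^kx)$ belongs to
$C^s(\R)$ and satisfies \eqref{eq:exact} at every point $a$ (compare
\cite{ha}). Indeed, take a Schwartz function $\Psi$ such that
$\xi\mapsto\int e^{i\xi x}\Psi(x)dx$ is supported in $(1/2,2)$ and equals $1$
at $\xi=1$. If $q$ is the Taylor polynomial of $W(a+\cdot)$, then
\[
 2^{ks}\int_\R\big(W(a+2^{-k}x)-q(2^{-k}x)\big)\Psi(x)\,dx=\tfrac12e^{i2^ka}.
\]
If \eqref{eq:exact} failed, the left-hand side would tend to $0$ by dominated
convergence. Now take any smooth domain and add $\e\chi(x')W(x_1)$ to one
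local graph of its boundary, where $\chi$ is a cut-off function and $\e>0$ is
small. The new boundary is of class $C^s$. It is exactly of class $C^s$ over
the interior of $\{\chi=1\}$.
\end{exa}

The dual system of \eqref{eq:ori} is
\begin{equation}\label{eq:dual}
\begin{cases}
 D_t^\a v+\L v=0 &\mbox{in}\quad\O\times(0,T),\\
 v=0 &\mbox{on}\quad\G\times(0,T),\\
 I_{T-}^{1-\a}v(\cdot,T)=v_0 &\mbox{in}\quad\O,
\end{cases}
\end{equation}
where $I_{T-}^{1-\a}h(t)=\G(1-\a)^{-1}\int_t^T(\tau-t)^{-\a}h(\tau)d\tau$ and
$D_t^\a=-\d_tI_{T-}^{1-\a}$. By \cite[Propositions 5.1 and 5.2]{fu}, its
solution for $v_0\in L^2(\O)$ is $v(\cdot,t)=\E(T-t,L)v_0$, and $\dn v=0$ on
$\G_0\times(0,T)$ implies $v_0=0$. Our last theorem replaces the interval
$(0,T)$ by a finite set.

\begin{thm}\label{thm:uc}
Let $0\le\tau_1<\dots<\tau_m<T$. Consider the space of all $v_0\in L^2(\O)$
for which the solution of \eqref{eq:dual} satisfies
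\[
 \dn v(\cdot,\tau_j)=0\quad\mbox{on }\G_0,\qquad j=1,\dots,m.
\]
If $s>s_m$, this space is infinite dimensional. If $2<s\le s_m$ and $\G_0$ is
exactly of class $C^s$, it is $\{0\}$.
\end{thm}

These results are qualitative. We do not estimate the cost of the controls,
and we do not treat pulses which last until the time $T$.

\section{Representation of the final state}\label{sec:rep}

To handle pulses and instants together, we let $\rho_j$ from now on be any
nonzero finite positive measure carried by $[t_{j-1},t_j)$. We define the
entire functions
\[
 f_j(z):=\int\E(T-t,z)\,d\rho_j(t),\qquad j=1,\dots,m,
\]
and denote their real linear span by $V$. Since $E_{\a,1}(-x)$ is completely
monotone \cite{po} and $E_{\a,\a}=\a E_{\a,1}'$, we have $f_j(\l)>0$ for
$\l>0$. Put $N_i:=k_i+1$.

\begin{prop}\label{pr:symb}
{\rm(i)} For each $f\in V$ there are numbers $b_k(f)$ and $C>0$ such that
\begin{equation}\label{eq:gev}
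 \Big|f(z)-\sum_{k=1}^\ell b_k(f)z^{-k}\Big|
 \le C^{\ell+1}(\ell!)^\a|z|^{-\ell-1}
\end{equation}
for all $\ell\ge0$ and all $z\ne0$ with $\re z\ge0$.

{\rm(ii)} There is a basis $\psi_1,\dots,\psi_m$ of $V$ such that the first
nonzero coefficient $b_k(\psi_i)$ is the one with $k=N_i$.

{\rm(iii)} If $m\ge2$, this basis can be chosen so that, for some $c_0>0$,
\[
 \psi_{m-1}(-r)/\psi_m(-r)=O\big(\exp(-c_0r^{1/\a})\big),\qquad r\to+\infty.
\]
\end{prop}

\begin{proof}[\bf Proof]
{\bf Step 1.}
Fix $\theta$ with $\pi/2<\theta<\min\{\pi,\pi/(2\a)\}$. If $\re z\ge0$ and
$|\arg p|\le\theta$, then $|p^\a+z|\ge|z|\cos(\a\theta)$. The Laplace
transform of $\E(\cdot,z)$ is $(p^\a+z)^{-1}$ (see \cite[(1.80)]{pd}). Hence
\[
 \E(\tau,z)=\frac1{2\pi i}\int_{\arg p=\pm\theta}\frac{e^{p\tau}}{p^\a+z}\,dp.
\]
We insert
\[
 \frac1{p^\a+z}=\sum_{k=0}^{\ell-1}\frac{(-p^\a)^k}{z^{k+1}}
 +\frac{(-p^\a)^\ell}{z^\ell(p^\a+z)}.
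\]
For $\tau\ge T-t_m>0$, the last term contributes at most
$C^{\ell+1}\G(\a\ell+1)|z|^{-\ell-1}$, and $\G(\a\ell+1)\le(\ell!)^\a$.
Hankel's formula for the other terms gives \eqref{eq:gev}, with
\begin{equation}\label{eq:coef}
 b_{k+1}(f_j)=\frac{(-1)^k}{\G(-\a k)}\int(T-t)^{-1-\a k}\,d\rho_j(t),
 \qquad k\ge0.
\end{equation}

\noindent{\bf Step 2.}
The factor $1/\G(-\a k)$ is nonzero exactly for $k=k_1,k_2,\dots$. For
$1\le i\le m$ consider the determinant
\[
 \det\big(b_{N_a}(f_j)\big)_{1\le a\le i,\ m-i<j\le m}.
\]
Up to a nonzero factor, it is the integral of
$\det((T-\sigma_j)^{-1-\a k_a})$ with respect to $\prod_jd\rho_j(\sigma_j)$.
The points $\sigma_j$ are strictly increasing, and a nontrivial combination of
$i$ distinct powers has at most $i-1$ positive zeros. So the integrand has a
fixed sign, and all these determinants are nonzero. Gaussian elimination gives
\[
 \psi_i\in f_{m-i+1}+\operatorname{span}\{f_j;\ j>m-i+1\}
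\]
with $b_{N_a}(\psi_i)=0$ for $a<i$ and $b_{N_i}(\psi_i)\ne0$. This proves
(ii).

\noindent{\bf Step 3.}
By \cite[Theorem 1.3]{pd},
\[
 \E(\tau,-r)=\a^{-1}r^{(1-\a)/\a}\exp(\tau r^{1/\a})(1+o(1)),\qquad r\to+\infty,
\]
uniformly for $T-t_m\le\tau\le T$. Choose $c_0>0$ with
$\rho_1([t_0,t_1-c_0])>0$. Then $f_j(-r)/f_1(-r)=O(\exp(-c_0r^{1/\a}))$ for
$j\ge2$. Since $f_1$ occurs in $\psi_m$ but not in $\psi_{m-1}$, we obtain
(iii).
\end{proof}

In particular, $f(L)$ maps $L^2(\O)$ into $\D(L^2)$ for $f\in V$. We set
\[
 \Nc:=\{v_0\in L^2(\O);\ \dn f(L)v_0=0\mbox{ on }\G_0\mbox{ for all }f\in V\}.
\]
For the profiles \eqref{eq:rho} and $u_0=0$, formula \eqref{eq:sol} gives
\begin{equation}\label{eq:duality}
 (u(\cdot,T),v_0)=-\sum_{j=1}^m\<g_j,\dn f_j(L)v_0\>,\qquad v_0\in L^2(\O).
\end{equation}
Therefore $\Rc^\perp=\Nc$.

\section{The flux on a rough boundary}\label{sec:rough}

This section is devoted to the following statement.

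\begin{prop}\label{pr:rough}
Let $N\ge3$ be an integer, let $2<s\le2N-5/2$, and let $\G_0$ be exactly of
class $C^s$. If $v\in\D(L^N)$ and $\dn v=0$ on $\G_0$, then $\dn Lv=0$ on
$\G_0$.
\end{prop}

We shall test $v$ against functions concentrated at a small scale $r$. They
are adapted to the graph of the Taylor polynomial $q$, so that their values on
$\G$ measure $\gamma-q$.

\begin{proof}[\bf Proof]
{\bf Step 1.}
Put $w_k=L^kv$ for $0\le k\le N$, and $h_k=\dn w_k\in L^2(\G)$ for $k<N$.
Since $|w_N|^2$ is integrable, almost every $x^0\in\G$ satisfies
\begin{equation}\label{eq:dens}
 \int_{\O\cap B_R(x^0)}|w_N|^2dx=o(R^{d-1}),\qquad R\to0
\end{equation}
(see \cite[Section 2.4.3]{eg}). Fix $x^0\in\G_0$ which satisfies
\eqref{eq:exact} and \eqref{eq:dens} and is a Lebesgue point of every $h_k$.
It is enough to prove $h_1(x^0)=0$.

Take the coordinates of Definition \ref{df:exact} and set
$y=(x',x_d-q(x'))$. This is a smooth change of variables with Jacobian $1$.
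Near $0$ we have $\O=\{y_d>\eta(y')\}$, where $\eta=\gamma-q$. For small $r>0$
the functions $\eta_r(z'):=r^{-s}\eta(rz')$ satisfy
\begin{equation}\label{eq:eta}
 |\eta_r(z')|\le C|z'|^s,\qquad|\nabla\eta_r(z')|\le C|z'|^{s-1},
 \qquad|z'|\le r^{-1/2}.
\end{equation}
Fix an integer $J>d+s+1$. In the variable $z=y/r$, Taylor's formula for the
coefficients gives
\begin{equation}\label{eq:taylor}
 r^2\L=A_0+rA_1+\dots+r^JA_J+r^{J+1}B_r.
\end{equation}
These are differential operators of order at most two. The $A_j$ have
polynomial coefficients, and those of $B_r$ are bounded by $C(1+|z|)^{J+1}$
for $|z|\le1/r$. The operator $A_0$ is homogeneous and elliptic with real
constant coefficients. Thus, for $\xi\in\R^{d-1}\setminus\{0\}$,
\[
 A_0(i\xi,\d_d)=-a\,(\d_d+\kappa(\xi))(\d_d-\overline{\kappa(\xi)}),
\]
where $a>0$, $\kappa$ is smooth and $\re\kappa>0$.

\noindent{\bf Step 2.}
We construct the test functions. Let $\Z$ be the complex linear span of
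\[
 z_d^{\,l}\int e^{i\xi\cdot z'-\kappa(\xi)z_d}b(\xi)\,d\xi,\qquad
 l=0,1,\dots,\quad b\in C_0^\infty(\R^{d-1}\setminus\{0\}).
\]
Integration by parts in $\xi$ shows that $\Z$ is invariant under differential
operators with polynomial coefficients. Its elements are bounded on
$\{z_d\ge-1\}$, and hence decrease rapidly there with all their derivatives.
On the amplitudes $z_d^{\,l}b(\xi)$, the operator $A_0$ acts as
$-a\,\d_d(\d_d-2\re\kappa)$. Consequently, for every $F\in\Z$ there is
$Z\in\Z$ with $A_0Z=F$ and $Z|_{z_d=0}=0$.

Given $b\in C_0^\infty(\R^{d-1}\setminus\{0\})$, set
\[
 \Psi(z')=\int e^{i\xi\cdot z'}b(\xi)\,d\xi,\qquad
 Z_{1,0}=z_d\int e^{i\xi\cdot z'-\kappa(\xi)z_d}b(\xi)\,d\xi,
\]
and $Z_{0,0}=A_0Z_{1,0}$, so that $A_0Z_{0,0}=0$. Put $Z_{-1,j}=0$. For the
other pairs $(k,j)$ with $0\le k<N$ and $0\le j\le J$, we choose successively
$Z_{k,j}\in\Z$ vanishing on $\{z_d=0\}$ such that
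\[
 A_0Z_{k,j}+A_1Z_{k,j-1}+\dots+A_jZ_{k,0}=Z_{k-1,j}.
\]
This relation also holds for $(k,j)=(0,0)$ and $(1,0)$. Take
$\chi\in C_0^\infty(B_1(0))$ equal to $1$ near $0$, and define $\zeta_{-1}=0$
and
\[
 \zeta_k(y)=r^{2k-2}\chi(y/\sqrt r)\sum_{j=0}^Jr^jZ_{k,j}(y/r),\qquad0\le k<N.
\]
On $\overline\O\cap\{|y|\le\sqrt r\}$ we have $z_d\ge-Cr^{s/2-1}\ge-1$ for
small $r$, because $s>2$. By \eqref{eq:taylor} and the rapid decrease,
\[
 \L\zeta_k-\zeta_{k-1}=O(r^{J-3})=o(r^{d+s-2})\quad\mbox{uniformly in }\O.
\]
Green's formula reads
$\int_\O(w_{k+1}\zeta_k-w_k\L\zeta_k)dx=-\int_\G h_k\zeta_kd\sigma$. We sum it
over $0\le k<N$. Since $h_0=0$ near $x^0$, we obtain
\begin{equation}\label{eq:green}
 \int_\O w_N\zeta_{N-1}\,dx+\sum_{k=1}^{N-1}\int_\G h_k\zeta_k\,d\sigma
 =o(r^{d+s-2}).
\end{equation}

\noindent{\bf Step 3.}
We estimate the terms in \eqref{eq:green}. By \eqref{eq:dens}, the integral of
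$|w_N|$ over $\O\cap\{|y|<R\}$ is $o(R^{d-1/2})$. Also
$|\zeta_{N-1}|\le Cr^{2N-4}(1+|y|/r)^{-d}$. Summing over dyadic shells in
$\{|y|\le\sqrt r\}$, we find
\[
 \int_\O w_N\zeta_{N-1}\,dx=o(r^{2N-4+d-1/2})=o(r^{d+s-2}).
\]
Here we have used $s\le2N-5/2$.

On $\G$ we have $z_d=r^{s-1}\eta_r(z')$. For $k\ge1$ all $Z_{k,j}$ vanish on
$\{z_d=0\}$, so \eqref{eq:eta} gives
\[
 |\zeta_k|\le Cr^{2k+s-3}(1+|z'|)^{-d}\quad\mbox{on }\G.
\]
Since $\d_dZ_{1,0}(z',0)=\Psi(z')$, we also have
$r^{1-s}\zeta_1|_\G-\eta_r\Psi\to0$ locally uniformly in $z'$. Regard $h_k$ as
a function of $y'$. The Lebesgue point property yields
\[
 \int_{|z'|\le r^{-1/2}}|h_k(rz')-h_k(x^0)|(1+|z'|)^{-d}dz'\to0.
\]
Hence the terms with $k\ge2$ in \eqref{eq:green} are $O(r^{d+s})$, and the
term with $k=1$ is
\[
 r^{d+s-2}\Big(\sqrt{1+|\nabla\gamma(0)|^2}\;h_1(x^0)
 \int_{|z'|\le r^{-1/2}}\eta_r\Psi\,dz'+o(1)\Big).
\]
We conclude that, for every $\Psi$ as in Step 2,
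\begin{equation}\label{eq:wavelet}
 h_1(x^0)\int_{|z'|\le r^{-1/2}}\eta_r\Psi\,dz'\to0,\qquad r\to0.
\end{equation}

\noindent{\bf Step 4.}
By \eqref{eq:exact}, there are $r_i\to0$ such that
$\max_{|z'|=1}|\eta_{r_i}(z')|$ stays away from $0$. By \eqref{eq:eta}, a
subsequence of $\eta_{r_i}$ converges locally uniformly to some $\eta_0\ne0$
with $|\eta_0(z')|\le C|z'|^s$ on $\R^{d-1}$.

Suppose $h_1(x^0)\ne0$. Then \eqref{eq:wavelet} gives $\int\eta_0\Psi\,dz'=0$
for all our $\Psi$. So the Fourier transform of $\eta_0$ is supported at the
origin, and $\eta_0$ is a polynomial. The bound $|\eta_0|\le C|z'|^s$ excludes
terms of degree less than $s$ at the origin, and terms of degree greater than
$s$ at infinity. As $s\notin\N$, we get $\eta_0=0$, a contradiction.
\end{proof}

\section{The flux on a smoother boundary}\label{sec:smooth}

We now show that above the critical exponent the fluxes of
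$v,Lv,L^2v,\dots$ are independent. The case $n=1$, $k=N-1$ of the next result
proves that the bound $2N-5/2$ in Proposition \ref{pr:rough} is optimal.

\begin{prop}\label{pr:lift}
Let $k,n\ge1$ be integers and $s>2k-1/2$. There is a bounded linear operator
$S_{k,n}:\D(L^k)\to\D(L^{k+n})$ such that $v=S_{k,n}w$ satisfies
\begin{equation}\label{eq:lift}
 \dn L^jv=0\quad(0\le j<n),\qquad\dn L^nv=\dn w\qquad\mbox{on }\G.
\end{equation}
\end{prop}

We first collect some standard facts. All spaces in this section are taken
over $\O$. There is a regularized distance
$\de\in C^s(\overline\O)\cap C^\infty(\O)$ which is comparable to
$\operatorname{dist}(\cdot,\G)$ and satisfies
\begin{equation}\label{eq:dist}
 \nabla\de\ne0\ \mbox{ on }\G,\qquad|\nabla^i\de|\le C_i(1+\de^{s-i}),\quad i\ge1.
\end{equation}
Near $\G$, one takes the Whitney extension \cite[Chapter VI]{st} of the jet on
$\G$ of a $C^s$ defining function. For an integer $l\ge1$ we set
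\[
 X^l:=\{w\in H^l\cap C^\infty(\O);\ \de^{i-l}\nabla^iw\in L^2
 \mbox{ for all }i\ge l\}.
\]
Clearly $\L X^{l+2}\subset X^l$. Moreover,
\begin{equation}\label{eq:split}
 H^l=X^l+H_0^l.
\end{equation}
Indeed, for $w\in H^l$ solve $\Delta^l\tilde w=0$ with $\tilde w-w\in H_0^l$.
Interior estimates for $\nabla^l\tilde w$ on Whitney cubes give
$\tilde w\in X^l$.

We recall that $\de^{-\theta}H^1\subset L^2$ for $\theta<1/2$, and that
$H^1\cap\de L^2=H_0^1$. The first fact and Hardy's inequality show that every
$w\in X^l\cap H_0^j$ with $j\le l$ satisfies
\begin{equation}\label{eq:hardy}
 \de^{i-\sigma}\nabla^iw\in L^2\quad\mbox{for all }i\ge0,
 \qquad\mbox{if }\sigma\le l\mbox{ and }\sigma<j+\tfrac12.
\end{equation}

\begin{lem}\label{lem:cauchy}
Let $1\le j\le l$ be integers and $s>l-j+1/2$. For every $w\in X^l\cap H_0^j$
there is $v\in X^{l+2}\cap H_0^{j+2}$ such that $\L v-w\in H_0^l$.
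\end{lem}

\begin{proof}[\bf Proof]
For $j=l$ we take $v=0$. By descending induction on $j$, it suffices to find,
for $j<l$, a function $v\in X^{l+2}\cap H_0^{j+2}$ with
$\L v-w\in H_0^{j+1}$. Let $\chi$ be a smooth cut-off function which equals
$1$ near $\G$ and is supported where $\nabla\de\ne0$. We put
\[
 b=\frac{\chi}{\sum_{p,q}a_{pq}\d_p\de\,\d_q\de},\qquad\omega=\de^2b,\qquad
 v=-\frac{\omega w}{(j+1)(j+2)}.
\]
By \eqref{eq:dist} we have $|\nabla^ib|\le C_i(1+\de^{s-1-i})$, and therefore
\begin{equation}\label{eq:omega}
 |\nabla^i\omega|\le C_i\big(\de^{(2-i)_+}+\de^{s+1-i}\big),\qquad i\ge0.
\end{equation}
In particular $\nabla^2\omega$ is Lipschitz continuous. It equals
$2b\,\nabla\de\otimes\nabla\de$ on $\G$.

If $i=i_1+i_2\ge l+2$, then \eqref{eq:omega} gives
\[
 \de^{i-l-2}|\nabla^{i_1}\omega||\nabla^{i_2}w|
 \le C\big(\de^{(i_2-l)_+}+\de^{i_2-(l+1-s)}\big)|\nabla^{i_2}w|.
\]
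The right-hand side is in $L^2$ by \eqref{eq:hardy}, since $l+1-s<j+1/2$. Thus
$v\in X^{l+2}$. Next, $|\nabla^{i_1}\omega|\le C\de^{2-i_1}$ and
\eqref{eq:hardy} with $\sigma=j$ give $\de^{i-j-2}\nabla^iv\in L^2$ for all
$i$. Thus $v\in H_0^{j+2}$.

It remains to compute traces. Since $w\in H^{j+1}\cap H_0^j$, there is a
function $h$ on $\G$ with $\d^\beta w=h(\nabla\de)^\beta$ on $\G$ for
$|\beta|=j$. In the Leibniz formula for $\nabla^{j+2}(\omega w)$, every term
$\nabla^{i_1}\omega\,\nabla^{j+2-i_1}w$ with $i_1\ne2$ belongs to $\de L^2$.
For $i_1\le1$ this follows from $w\in X^{j+1}$. For $i_1\ge3$ it follows from
$|\nabla^{i_1}\omega|\le C\de^{3-i_1}$ and \eqref{eq:hardy}. The terms with
$i_1=2$ and the whole sum belong to $H^1$. Hence only these terms contribute
to the trace, and
\[
 \d^\beta v=-bh(\nabla\de)^\beta\quad\mbox{on }\G,\qquad|\beta|=j+2.
\]
For $|\beta|=j$ we obtain
\[
 \d^\beta\L v=-\sum_{p,q}a_{pq}\d_p\d_q\d^\beta v
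 =h(\nabla\de)^\beta=\d^\beta w\quad\mbox{on }\G.
\]
Therefore $\L v-w\in H_0^{j+1}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:lift}]
Let $w\in\D(L^k)$. Repeated use of Lemma \ref{lem:reg} in the appendix gives
$w\in H^{2k}\cap H_0^1$. By \eqref{eq:split}, there is
$w_0\in X^{2k}\cap H_0^1$ with $w_0-w\in H_0^{2k}$. We apply Lemma
\ref{lem:cauchy} with $(l,j)=(2k+2i,2i+1)$ for $i=0,\dots,n-1$. Each time its
hypothesis is $s>2k-1/2$. We obtain
\[
 w_{i+1}\in X^{2k+2i+2}\cap H_0^{2i+3},\qquad\L w_{i+1}-w_i\in H_0^{2k+2i}.
\]
The function $v=w_n$ satisfies $\L^jv\in H_0^2$ for $j<n$, and
$\L^nv-w\in H_0^{2k}\subset\D(L^k)$. Hence $v\in\D(L^{k+n})$ and
\eqref{eq:lift} holds.

The pairs $(w,v)$ satisfying \eqref{eq:lift} form a closed subspace of the
Hilbert space $\D(L^k)\times\D(L^{k+n})$. Its projection to the first factor
is onto, so it has a bounded right inverse. This defines $S_{k,n}$.
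\end{proof}

\section{Dual system}\label{sec:dual}

We can now describe the space $\Nc$ on both sides of the threshold. Note that
$s_m=2N_{m-1}-1/2$.

\begin{prop}\label{pr:big}
If $s>s_m$, then $\Nc$ is infinite dimensional.
\end{prop}

\begin{prop}\label{pr:zero}
If $2<s\le s_m$ and $\G_0$ is exactly of class $C^s$, then $\Nc=\{0\}$.
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{pr:big}]
{\bf Step 1.}
Put $Y=\D(L^{N_m})$, and choose $\l_*$ such that $\psi_m(\l)\ne0$ for
$\l\ge\l_*$. By Proposition \ref{pr:symb}, for $i<m$ we have
\[
 \psi_i(\l)/\psi_m(\l)=p_i(\l)+r_i(\l),\qquad\l\ge\l_*,
\]
where $p_i$ is a polynomial of degree $n_i:=N_m-N_i$ and $r_i(\l)=O(1/\l)$. We
put $r_i(\l)=0$ for $\l<\l_*$. Then $r_i(L)$ is compact on $Y$.

Let $\theta_i\ne0$ be the leading coefficient of $p_i$. Since
$s>2N_i-1/2$ for $i<m$, we can define successively, for $i=m-1,\dots,1$,
\[
 K_i:=\theta_i^{-1}S_{N_i,n_i}\Big(r_i(L)-p_i(L)\sum_{i<j<m}K_j\Big).
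\]
These are compact operators on $Y$, because $p_i(L):Y\to\D(L^{N_i})$ is
bounded. Let $K$ be their sum, with $K=0$ if $m=1$. We have
$n_1>\dots>n_{m-1}\ge1$. So \eqref{eq:lift} gives $\dn p_i(L)K_j=0$ for $j<i$,
and then
\begin{equation}\label{eq:K}
 \dn Kw=0,\qquad\dn p_i(L)Kw=\dn r_i(L)w,\qquad w\in Y,\ i<m.
\end{equation}

\noindent{\bf Step 2.}
The range of $I+K$ has finite codimension in $Y$. Hence the conditions
\[
 w+Kw\in C_0^\infty(\O),\qquad(w,\v)=0\ \mbox{ whenever }\l_n<\l_*
\]
define an infinite dimensional subspace of $Y$. Each $w$ in it equals
$\psi_m(L)v_0$ for a unique $v_0\in L^2(\O)$ orthogonal to the same
eigenfunctions. By \eqref{eq:K}, on all of $\G$ we have
\begin{align*}
 \dn\psi_m(L)v_0&=\dn(w+Kw)=0,\\
 \dn\psi_i(L)v_0&=\dn(p_i(L)+r_i(L))w=\dn p_i(L)(w+Kw)=0,\qquad i<m.
\end{align*}
Thus all these $v_0$ belong to $\Nc$.
\end{proof}

For the second proposition we need a classical fact.

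\begin{lem}\label{lem:pl}
Let $\Phi$ be bounded and holomorphic on $\{\re z\ge0\}$. Suppose that
$\Phi(z)=O(\exp(-c_0|z|^{1/\a}))$ with $c_0>0$, either on the imaginary axis
or on the positive real axis. Then $\Phi=0$.
\end{lem}

\begin{proof}[\bf Proof]
In the first case $\int_\R(1+y^2)^{-1}\log|\Phi(iy)|dy=-\infty$, which is
impossible for a nonzero bounded holomorphic function
\cite[Chapter III]{ko}. In the second case, $e^{Az}\Phi(z)$ is bounded on the
imaginary axis and on the positive real axis for each $A>0$. We apply the
Phragm\'en--Lindel\"of principle in the two quadrants and then in the
half-plane. This gives $|e^{Az}\Phi(z)|\le\sup|\Phi|$, and we let
$A\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:zero}]
Since $s_1<2$, we have $m\ge2$. Put $F=\psi_{m-1}$, $G=\psi_m$ and
$N=N_{m-1}+1\ge3$. Then $s\le2N-5/2$, and $F,G=O(\l^{1-N})$ on
$[\l_1,\infty)$. Fix $v_0\in\Nc$.

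\noindent{\bf Step 1.}
Let $\mathcal V$ be the space of functions $f$ on $[\l_1,\infty)$ such that
$\l f(\l)$ is bounded and $\dn f(L)v_0=0$ on $\G_0$. It contains $F$ and $G$.
Proposition \ref{pr:rough}, applied to $f(L)v_0$, shows that
\begin{equation}\label{eq:shift}
 f\in\mathcal V,\quad f(\l)=O(\l^{-N})\qquad\Longrightarrow\qquad
 \l f\in\mathcal V.
\end{equation}
Let $F_\ell$ and $G_\ell$ be the partial sums in \eqref{eq:gev}, and put
\[
 H_\ell:=\l^\ell(FG_\ell-GF_\ell)
 =\l^\ell\big(G(F-F_\ell)-F(G-G_\ell)\big).
\]
The first expression gives
\begin{equation}\label{eq:rec}
 H_0=0,\qquad H_\ell=\l H_{\ell-1}+b_\ell(G)F-b_\ell(F)G.
\end{equation}
The second expression and \eqref{eq:gev} give
\begin{equation}\label{eq:H}
 |H_\ell(\l)|\le C^{\ell+1}(\ell!)^\a\l^{-N},\qquad\l\ge\l_1.
\end{equation}
Thus the decay lost in \eqref{eq:shift} is restored at each step of
\eqref{eq:rec}. By induction, $H_\ell\in\mathcal V$ for all $\ell$.

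\noindent{\bf Step 2.}
Fix $h\in L^2(\G_0)$ and set $\mu_n=(v_0,\v)\<h,\dn\v\>$. The functional
$w\mapsto\<h,\dn L^{-1}w\>$ is bounded on $L^2(\O)$, so
$\sum_n|\mu_n|/\l_n<\infty$. By Step 1,
\begin{equation}\label{eq:mom}
 \sum_{n=1}^\infty\mu_nH_\ell(\l_n)=0,\qquad\ell\ge0.
\end{equation}
We introduce
\[
 B(\l,z):=\frac{F(\l)G(z)-G(\l)F(z)}{z-\l},\qquad
 \Phi(z):=\sum_{n=1}^\infty\mu_nB(\l_n,z).
\]
The functions $F$ and $G$ are bounded on $\{\re z\ge0\}$, and $B$ is entire in
$z$. For $\l\ge\l_1$ we have
\[
 |B(\l,z)|\le C\l^{-1}(1+|F(z)|+|G(z)|).
\]
This is clear for $|z-\l|\ge\l_1$, and follows from the maximum principle in
the remaining disk. Hence $\Phi$ is entire, and bounded on $\{\re z\ge0\}$.

Summing \eqref{eq:rec}, we obtain the identity
\begin{multline*}
 (z-\l)\Big(B(\l,z)-\sum_{k=1}^\ell H_k(\l)z^{-k-1}\Big)\\
 =F(\l)(G-G_\ell)(z)-G(\l)(F-F_\ell)(z)+\l H_\ell(\l)z^{-\ell-1}.
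\end{multline*}
For imaginary $z\ne0$ we have $|z-\l_n|\ge\l_1$. So \eqref{eq:gev},
\eqref{eq:H} and \eqref{eq:mom} imply
\[
 |\Phi(z)|\le C^{\ell+1}(\ell!)^\a|z|^{-\ell-1},\qquad\ell\ge0.
\]
Taking for $\ell$ the integer part of $(|z|/(2C))^{1/\a}$, we get
$\Phi(z)=O(\exp(-c_0|z|^{1/\a}))$ on the imaginary axis. Lemma \ref{lem:pl}
yields $\Phi=0$.

\noindent{\bf Step 3.}
The identity $\Phi=0$ means that $GM_F=FM_G$, where
\[
 M_F(z)=\sum_{n=1}^\infty\frac{\mu_nF(\l_n)}{z-\l_n},\qquad
 M_G(z)=\sum_{n=1}^\infty\frac{\mu_nG(\l_n)}{z-\l_n}.
\]
These functions are meromorphic in the plane, and bounded on $\{\re z\le0\}$.
By Proposition \ref{pr:symb} (iii),
\[
 M_F(-r)=\frac{F(-r)}{G(-r)}M_G(-r)=O\big(\exp(-c_0r^{1/\a})\big),
 \qquad r\to+\infty.
\]
Lemma \ref{lem:pl}, applied to $M_F(-z)$, gives $M_F=0$.

Let $\Pi_\l$ be the orthogonal projection onto the eigenspace of an eigenvalue
$\l$. The residue of $M_F$ at $\l$ is $F(\l)\<h,\dn\Pi_\l v_0\>$, so this
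number vanishes for every $h\in L^2(\G_0)$. For large $\l$ we have
$F(\l)\ne0$, and hence $\dn\Pi_\l v_0=0$ on $\G_0$. A solution of $Lw=\l w$
with $\dn w=0$ on $\G_0$ is zero by elliptic unique continuation (see
\cite[Corollary 2.2]{sw}). Therefore $v_0$ is a finite sum of eigenfunctions.

\noindent{\bf Step 4.}
The function $w=f_1(L)v_0$ now belongs to the domain of every power of $L$,
and $\dn w=0$ on $\G_0$. Repeated use of Proposition \ref{pr:rough} gives
$\dn L^kw=0$ on $\G_0$ for all $k$. Each $\Pi_\l w$ is a linear combination of
the $L^kw$, so $\dn\Pi_\l w=0$ on $\G_0$. As in Step 3, we get $w=0$. Since
$f_1(\l_n)>0$ for all $n$, we conclude that $v_0=0$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

It remains to translate Propositions \ref{pr:big} and \ref{pr:zero}.

\begin{proof}[\bf Proof of Theorem \ref{thm:low}]
By \eqref{eq:duality} we have $\Rc^\perp=\Nc$, which is infinite dimensional
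by Proposition \ref{pr:big}. The last assertions follow because $s_1=3/2<s$,
and because a $C^\infty$ boundary is of class $C^s$ for every $s$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ac}]
By \eqref{eq:sol} we may assume $u_0=0$, after changing $u_1$. Let $\Rc'$ be
the space of final states obtained when the $g_j$ range over a given dense
subspace of $L^2(\G_0)$. By \eqref{eq:duality} and Proposition \ref{pr:zero},
$(\Rc')^\perp=\Nc=\{0\}$. So $\Rc'$ is dense.

It follows that $\pi_E\Rc'=E$. Choose a linear map $Q:E\to\Rc'$ with
$\pi_EQ=I$, and a sequence $w_i\in\Rc'$ converging to $u_1$. The states
$w_i+Q\pi_E(u_1-w_i)$ belong to $\Rc'$, converge to $u_1$, and have the
projection $\pi_Eu_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:uc}]
Take $t_{j-1}=\tau_j$ and any $t_m\in(\tau_m,T)$, and let $\rho_j$ be the
Dirac measure at $\tau_j$. Then $f_j(L)v_0=v(\cdot,\tau_j)$, so the space in
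question is $\Nc$. Propositions \ref{pr:big} and \ref{pr:zero} apply.
\end{proof}

\begin{rem}
On a $C^\infty$ boundary the conclusion of Theorem \ref{thm:low} holds for any
finite family of bounded profiles vanishing near $T$, even if they overlap or
change sign. Indeed, \eqref{eq:gev} remains valid. By Lemma \ref{lem:pl}, it
shows that every nonzero $f\in V$ has a nonzero coefficient $b_k(f)$. Hence
$V$ has a basis whose first nonzero coefficients have distinct indices. For a
$C^\infty$ boundary, the proof of Proposition \ref{pr:big} needs nothing more.
\end{rem}

\appendix
\section{Regularity of the elliptic problem}

The following lemma belongs to the theory of Maz'ya and Shaposhnikova
\cite[Chapter 14]{ms}. We include a short proof of the case we use.

\begin{lem}\label{lem:reg}
Let $l\ge2$ be an integer and $s>l-1/2$. If $w\in\D(L)$ and
$Lw\in H^{l-2}(\O)$, then $w\in H^l(\O)$.
\end{lem}

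\begin{proof}[\bf Proof]
For a $C^l$ boundary this is the classical result \cite[Theorem 8.13]{gt}. So
let $l-1/2<s<l$, which forces $l\ge3$. The classical theory gives
$w\in H^{l-1}(\O)\cap H^l_{\rm loc}(\O)$. Using smooth cut-off functions and a
rotation, we may assume that $w$ is supported near a boundary point at which
$\d_d\de\ne0$. Here $\de$ is the function in \eqref{eq:dist}.

We flatten the boundary by $x\mapsto(x',\de(x))$. This map and its inverse
have bounded derivatives up to order $l-1$, and their derivatives of order $l$
are $O(\de^{s-l})$. In the new variables $\dv(A\nabla w)\in H^{l-2}$. The
elliptic matrix $A$ has bounded derivatives up to order $l-2$, and
$\nabla^{l-1}A=O(\de^{s-l})$. Since $\nabla w\in H^1$ and $s-l>-1/2$, we have
\begin{equation}\label{eq:wt}
 \de^{s-l}\nabla w\in L^2.
\end{equation}
Thus $\nabla^iA\,\nabla^{l-i}w\in L^2$ for $1\le i\le l-1$. Differentiating
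the equation, we obtain
\begin{equation}\label{eq:diff}
 \dv(A\nabla\d^\beta w)\in L^2,\qquad|\beta|=l-2.
\end{equation}
If $\d^\beta$ is tangential, then $\d^\beta w\in H_0^1$, and $H^2$ regularity
at a flat boundary gives $\d^\beta w\in H^2$. For the other $\beta$ we solve
\eqref{eq:diff} for $\d_d^2\d^\beta w$ and use induction on $\beta_d$. Hence
$w\in H^l$ in the new variables. The chain rule and \eqref{eq:wt} give the
same in the original ones.
\end{proof}

\end{document}
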